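# Smallest Automata for Fairness Conditions on Stable Interval MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable interval Markov decision processes (IMDPs) can be verified with good-for-MDP (GFM) automata, while general IMDPs call for good-for-games (GFG) automata. For Boolean combinations of atoms $\mathbf{GF}p$, the smallest GFG parity automaton is given by the Zielonka tree. We study the corresponding question for stable IMDPs, with acceptance on transitions. Our main result is an exact formula for the least number of states of a GFM Büchi automaton, valid for every condition in which each proposition occurs once. This covers Rabin, Streett and GR($k$) conditions with independent atoms. The lower bound holds for all nondeterministic Büchi automata and uses the homology of nerves of convex sets. For GR(1) with $m$ independent assumptions and $n$ independent guarantees, the optimum is $m+n$ states with Büchi acceptance and $\max(m,n)$ with parity acceptance, against $mn$ for GFG parity automata. If every proposition occurs with a single polarity, we show that any Büchi automaton for the condition can be made good for stable IMDPs with one extra state. For arbitrary conditions on $N$ propositions, the worst-case size of GFM parity automata is $(1+o(1))2^N\sqrt{N/2\pi}$, against $N!$ for GFG parity automata.

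## I. Introduction

An IMDP specifies each transition probability by an interval, which an adversary resolves at every step. It is verified against a temporal specification by forming a product with an automaton, so the size of the automaton multiplies the size of the model.

Bahmani, Paul, Schewe, Soudjani and Trivedi [1] show that the intervals determine which automata may be used. If no possible transition can be given probability zero, the IMDP is *stable*, and GFM automata [2] suffice. Otherwise one needs GFG automata [3]. Their algorithms take a GFM Büchi automaton as input, and for GR(1) specifications they give a schema with $m+n+2$ states. We ask how far this use of nondeterminism can be pushed.

**Fairness conditions.** GR(1) belongs to the Boolean combinations of atoms $\mathbf{GF}p$, also known as Emerson–Lei or Muller conditions. For games their cost is known. Casares, Colcombet, Fijalkow and Lehtinen [4] prove that a smallest GFG parity automaton has as many states as the Zielonka tree of the condition has leaves.

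**How small can automata for stable IMDPs be?** We know of no earlier exact counterpart of this theorem for GFM automata. Over all $\omega$-regular languages, Schewe and Tang [5] separate GFG automata exponentially from GFM automata, and GFM automata exponentially from nondeterministic ones. Safra and Vardi [6] show that translating Streett to Büchi acceptance is exponential. John et al. [7] construct GFM automata from Emerson–Lei automata.

Our constructions use the standard idea of guessing which propositions eventually stop occurring, as in [7]. Our separation of states by pumping is in the spirit of [6]. The main new step is a geometric argument that counts exactly how many states each guess requires.

**Contributions.**

1. We show that goodness costs at most one state when each proposition has a single polarity (Theorem III.3). The exponential gap of [5] to nondeterministic automata therefore disappears on this class.
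2. We determine the exact minimal size of Büchi automata for every read-once condition (Theorem IV.1). This also gives the exact worst-case cost of translating automata with such an acceptance condition to Büchi automata (Corollary IV.5).
3. We determine the minimal size of parity automata exactly for GR(1), and asymptotically for GR($k$) and for the worst case over all conditions (Theorem V.1).

The table shows some of the resulting sizes. Atoms are independent, the GFG column follows from [4], and $\sim$ refers to $k\to\infty$ or $N\to\infty$ with $m,n$ fixed.

| Condition | GFG, parity | GFM, Büchi | GFM, parity |
|---|---|---|---|
| GR(1) | $mn$ | $m+n$ | $\max(m,n)$ |
| Streett, $k$ pairs | $k!$ | $k2^{k-1}+1$ | $\sim 2^k\sqrt{k/2\pi}$ |
| GR($k$) | $k!(mn)^k$ | $m^k+kn(m+1)^{k-1}$ | $\sim n(m+1)^k\sqrt{k/(2\pi m)}$ |
| Worst case, $N$ propositions | $N!$ | not determined | $\sim 2^N\sqrt{N/2\pi}$ |

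Two proofs are deferred to the appendix.

## II. Preliminaries

Let $AP$ be a finite set of propositions and $\Sigma=2^{AP}$. The *support* of a finite word is the union of its letters.

**Definition 1 (Stable IMDP).** An IMDP has finitely many states, labeled by letters of $\Sigma$, an initial state, and finitely many actions. Each triple of state, action and successor carries a closed interval of probabilities. At each step a *policy* chooses an action, possibly at random, and a *nature* chooses a successor distribution within the intervals. Both may use the history. The IMDP is *stable* if every interval is $[0,0]$ or has a positive lower bound.

An *end component* is a nonempty, strongly connected set of state–action pairs that is closed under possible successors.

**Automata.** A parity automaton has a finite state set $Q$, initial states, and transitions $(q,\sigma,d,q')$ with a letter $\sigma$ and a color $d\in\mathbb N$. Transitions may be missing. A run is accepting if the largest color seen infinitely often is even. A Büchi automaton uses only the colors 1 and 2. Colors on states, as in [1], are a special case, so our lower bounds apply to them too.

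A *cycle* is a nonempty closed walk, not necessarily simple. It is *accepting* if its top color is even. The support of a walk is that of the word it reads.

In the product with an IMDP, the policy also chooses the transitions of the automaton. The automaton is *good for stable IMDPs* if, on each of them, the sup-inf probability of an accepting run equals the sup-inf probability of generating a word of its language. MDPs are stable IMDPs, so such an automaton is GFM.

**Conditions.** A *condition* $\varphi$ is a satisfiable formula built with $\land$ and $\lor$ from atoms $\mathbf{GF}p$ and $\mathbf{FG}\neg p$. We take $AP$ to be the set of its propositions. Its truth depends only on the set $A$ of propositions that occur infinitely often, and we write $A\models\varphi$.

The condition is *unate* if $AP=AP^+\uplus AP^-$, where $AP^+$ occurs only in atoms $\mathbf{GF}p$ and $AP^-$ only in atoms $\mathbf{FG}\neg p$. It is *read-once* if each proposition occurs once. For $k,m,n\ge1$, GR($k$) is the read-once condition
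$$\bigwedge_{i=1}^{k}\Big(\bigvee_{j=1}^{m}\mathbf{FG}\neg a_{ij}\ \lor\ \bigwedge_{j=1}^{n}\mathbf{GF}g_{ij}\Big).$$
The case $m=n=1$ is the Streett condition.

An *implicant* is a pair $(Z,I)$ of disjoint sets of propositions such that $A\models\varphi$ whenever $I\subseteq A$ and $A\cap Z=\emptyset$. It *covers* these sets $A$. It is *prime* if it is minimal under componentwise inclusion. Every $A\models\varphi$ is covered by a prime implicant. For unate $\varphi$ we consider only pairs with $Z\subseteq AP^-$ and $I\subseteq AP^+$. Such a pair is an implicant exactly when $(AP^-\setminus Z)\cup I\models\varphi$.

Let $\mathsf B(\varphi)$ and $\mathsf P(\varphi)$ be the least numbers of states of a Büchi and of a parity automaton that recognizes $\varphi$ and is good for stable IMDPs. We always delete unreachable states. Then, in any automaton recognizing $\varphi$,
$$\text{the support of every accepting cycle satisfies }\varphi. \tag{1}$$

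**Zielonka trees.** The root is $AP$, and the children of a node are its maximal subsets with the opposite truth value. A branch for GR($k$) repeatedly picks an unused conjunct, deletes one of its guarantees, and then deletes one of its assumptions. This gives $k!(mn)^k$ leaves. On $N$ propositions there are at most $N!$ leaves, because distinct branches extend to distinct maximal chains of sets. The condition "$|A|$ is even" attains this bound.

## III. What Does Goodness Cost?

In a stable IMDP, a policy can wait until it has entered an end component and then knows which propositions it can make recur. All our automata exploit this in the same way.

**Definition 2 (Patient automaton).** An automaton is *patient* for $\varphi$ if it satisfies (1) and has an initial state $q_0$ with the following properties.

- The state $q_0$ has a self-loop on every letter.
- For each $A\models\varphi$ there is a *resolver*. This is a rule for choosing transitions online from $q_0$ that produces an accepting run on every word over $2^A$ in which all propositions of $A$ recur.

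**Lemma III.1.** *A patient automaton recognizes $\varphi$ and is good for stable IMDPs.*

*Proof.* The transitions used infinitely often in an accepting run form an accepting cycle, so accepted words satisfy $\varphi$. Conversely, on a word satisfying $\varphi$, wait in $q_0$ until only recurring propositions remain, and then start the resolver.

In a stable IMDP, all possible transitions have probability bounded away from zero. Hence, under any policy and nature, the state–action pairs used infinitely often almost surely form an end component. Let $W$ be the set of states in end components whose labels have a union satisfying $\varphi$. The probability of $\varphi$ is at most that of reaching $W$.

Given a policy, follow it while looping in $q_0$ until $W$ is reached. Up to this point the automaton gives nature no additional information. Then fix a suitable end component, play its actions uniformly at random, and start the corresponding resolver. Against every nature, the play stays in the component and almost surely visits all its states infinitely often. The run is therefore almost surely accepting.

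So the value of the product is at least the value of $\varphi$. The reverse inequality holds because accepted words satisfy $\varphi$ and nature may ignore the automaton. ∎

Next we show that every automaton for a unate condition contains states at which it can wait.

**Definition 3 (Witness).** Let $(Z,I)$ be an implicant of a unate condition. A *witness* for it is an accepting cycle, with top color $d$ say, that is cut into *pieces* at states called *stations*, such that:

- each piece has support $(AP^-\setminus Z)\cup\{p\}$ for some $p\in I$, called its *label*, or support $AP^-\setminus Z$ if $I=\emptyset$;
- each station has a *waiting cycle*, with support $AP^-\setminus Z$ and top color at most $d$.

**Lemma III.2.** *A parity automaton recognizing a unate condition has a witness for every implicant.*

*Proof.* Let $s=|Q|$. Let the word $y$ list the propositions of $AP^-\setminus Z$ as singleton letters, followed by the letter $\emptyset$. Consider the infinite word that cycles through the blocks $y^s\{p\}$ for $p\in I$, or repeats the block $y^s$ if $I=\emptyset$. It has an accepting run. Let $d$ be the largest color that recurs in this run.

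In each block, two of the $s+1$ states at the boundaries of the copies of $y$ coincide. Call the earlier of the two positions a *stop*. A cycle with support $AP^-\setminus Z$ starts at each stop, and the segment between consecutive stops has the support required of a piece.

Choose two stops with the same state, late enough that no color above $d$ occurs again, and with color $d$ between them. The segment between them, cut at all its stops, is a witness. ∎

**Theorem III.3.** *Let $\varphi$ be unate. If a nondeterministic Büchi automaton with $s$ states recognizes $\varphi$, then $\mathsf B(\varphi)\le s+1$. If a nondeterministic parity automaton with $s$ states does, then $\mathsf P(\varphi)\le s$.*

*Proof.* Add a *shortcut* $(q,\sigma,d,q')$ whenever some nonempty walk from $q$ to $q'$ has top color $d$ and a support $S$ with
$$S\cap AP^+\subseteq\sigma\qquad\text{and}\qquad\sigma\cap AP^-\subseteq S.$$
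In the Büchi case, add a new initial state with color-1 transitions on all letters to all states, including itself. In the parity case, instead connect all ordered pairs of states on all letters, using a new largest odd color. In both cases these *jumps* lie on no accepting cycle.

Take an accepting cycle of the new automaton and expand its shortcuts into walks. The result is an accepting cycle of the old automaton. Expansion can only remove propositions of $AP^+$ from the support and add propositions of $AP^-$. Since $\varphi$ is unate, (1) is preserved.

For $A\models\varphi$, take a witness for $(AP^-\setminus A,\ A\cap AP^+)$. The resolver first jumps to a station. If the current letter contains the label of the next piece, or that piece has no label, it takes the shortcut for the piece. Otherwise it takes the shortcut for the waiting cycle. These shortcuts exist on letters $\sigma\subseteq A$.

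The run goes around the witness infinitely often, and after the jump it sees no color above the top color of the witness. Thus the new automaton is patient. ∎

## IV. The Exact Size of Büchi Automata

We associate four numbers $(c,w,t,e)$ with each read-once condition.

| $\varphi$ | $c$ | $w$ | $t$ | $e$ |
|---|---|---|---|---|
| $\mathbf{GF}p$ | $1$ | $1$ | $0$ | $1$ |
| $\mathbf{FG}\neg p$ | $1$ | $0$ | $1$ | $0$ |
| $\varphi_1\land\varphi_2$ | $c_1c_2$ | $w_1c_2+c_1w_2$ | $t_1t_2$ | $e_1e_2$ |
| $\varphi_1\lor\varphi_2$ | $c_1+c_2-e_1e_2$ | $w_1+w_2-e_1e_2$ | $t_1+t_2$ | $\max(e_1,e_2)$ |

**Theorem IV.1.** *For every read-once condition $\varphi$,*
$$\mathsf B(\varphi)=w+t+1-e.$$
*No nondeterministic Büchi automaton for $\varphi$ has fewer states.*

### A. Decomposing the condition

Let $\mathcal Z$ be the set of first components of the prime implicants. For $Z\in\mathcal Z$, let $\mathcal I_Z=\{I:(Z,I)\text{ is prime}\}$.

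A *positive read-once formula* is built from distinct propositions with binary $\land$ and $\lor$. Its *weight* $\|h\|$ is one plus its number of $\land$-gates. We also set $\|\mathsf{true}\|=0$ and simplify $h\land\mathsf{true}$ to $h$. Weights then add under conjunction.

**Lemma IV.2.** *Let $\varphi$ be read-once. For each $Z\in\mathcal Z$ there is a formula $h_Z$, either $\mathsf{true}$ or positive read-once, such that:*

1. *its minimal satisfying sets are the members of $\mathcal I_Z$;*
2. *if $J$ is a set of propositions of $h_Z$ and $(Z,J)$ is an implicant, then $J\models h_Z$.*

*Moreover, $c=|\mathcal Z|$ and $w=\sum_Z\|h_Z\|$. The number of $Z$ with $h_Z=\mathsf{true}$ is $t$, and $e=1$ exactly when $\emptyset\in\mathcal Z$.*

*Proof.* We use induction on $\varphi$. For $\mathbf{GF}p$ we have $\mathcal Z=\{\emptyset\}$ and $h_\emptyset=p$. For $\mathbf{FG}\neg p$ we have $\mathcal Z=\{\{p\}\}$ and $h_{\{p\}}=\mathsf{true}$. Note that $(\emptyset,\emptyset)$ is never an implicant, since all atoms can be false together.

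The prime implicants of $\varphi_1\land\varphi_2$ are the componentwise unions of one prime implicant from each side. Put $h_{Z_1\cup Z_2}=h_{Z_1}\land h_{Z_2}$. Both properties and all four counts follow.

The prime implicants of $\varphi_1\lor\varphi_2$ are those of $\varphi_1$ together with those of $\varphi_2$. If $Z$ belongs to only one side, keep its formula. A pair $(Z,J)$ as in property 2 then contains no proposition of the other side. The set $(AP^-\setminus Z)\cup J$ falsifies that other side, so property 2 is inherited.

Only $Z=\emptyset$ can belong to both sides, and it does so exactly when $e_1e_2=1$. In that case neither of its two formulas is $\mathsf{true}$. Their disjunction has both properties, and its weight is the sum of their weights minus one. ∎

### B. Counting stations

Different sets $Z$ need different states.

**Lemma IV.3.** *Consider a parity automaton for a unate condition. Suppose witnesses for the prime implicants $(Z,I)$ and $(Z',I')$ share a station and have top colors $d\ge d'$. Then $Z\subseteq Z'$. For a Büchi automaton, $Z=Z'$.*

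*Proof.* At the shared station, insert the waiting cycle of the second witness into the first witness. The top color is still $d$. By (1), $(Z\cap Z',I)$ is an implicant, so primality gives $Z\subseteq Z'$. For a Büchi automaton $d=d'=2$, and the argument is symmetric. ∎

It remains to count the stations for one $Z$. A *network* is a finite directed multigraph whose edges are labeled by propositions, with some edges *marked*. It *accepts* a set $J$ if the edges with labels in $J$ contain a cycle through a marked edge.

**Lemma IV.4.** *A network over the propositions of a positive read-once formula $h$ that accepts exactly the sets satisfying $h$ has at least $\|h\|$ nodes.*

Cycle lengths do not give this bound. For example, $\bigvee_{i\le r}(a_i\land b_i)$ has weight $r+1$, although its minimal satisfying sets have two elements each. Appendix A proves the lemma by assigning to each proposition a convex set of potentials on the nodes.

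*Proof of Theorem IV.1.* By Lemma IV.2, the claimed size is
$$\sum_{Z\in\mathcal Z}\max(1,\|h_Z\|)+(1-e).$$

**Upper bound.** For $h_Z\ne\mathsf{true}$, build the usual acyclic two-terminal network: a proposition is an edge, $\land$ is series composition, and $\lor$ is parallel composition. It has $\|h_Z\|+1$ nodes. Mark the edges entering the sink, and identify source and sink to form the *root*. This leaves $\|h_Z\|$ nodes.

Turn the nodes into states. On each letter $\sigma$ disjoint from $Z$, give every state a self-loop of color 1. Also allow every edge whose label belongs to $\sigma$, with color 2 if it is marked and color 1 otherwise. For $h_Z=\mathsf{true}$, use only a root, with color-2 loops on the letters disjoint from $Z$.

If $e=1$, let $q_0$ be the root for $Z=\emptyset$. Otherwise let $q_0$ be a new state with color-1 loops on all letters. Make $q_0$ initial, and add color-1 transitions on all letters from $q_0$ to the other roots. These transitions lie on no cycle.

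An accepting cycle stays in the component of some $Z$. Its support avoids $Z$ and contains a member of $\mathcal I_Z$, so (1) holds.

For $A\models\varphi$, choose a prime implicant $(Z,I)$ covering $A$. The resolver moves to the root for $Z$ and repeats the cycle labeled by $I$, using self-loops to wait for each label. If $I=\emptyset$, it repeats the color-2 loop. The automaton is patient and has the claimed size.

**Lower bound.** Take any Büchi automaton for $\varphi$ and fix a witness for each prime implicant. Let $Q_Z$ be the set of stations of the witnesses with first component $Z$. These sets are nonempty, and they are pairwise disjoint by Lemma IV.3.

Suppose $h_Z\ne\mathsf{true}$. The pieces of these witnesses form a network on $Q_Z$, in which a piece is marked if it contains color 2. This network accepts every member of $\mathcal I_Z$, and hence every set satisfying $h_Z$.

Conversely, suppose it accepts a set $J$ of propositions of $h_Z$. Expanding the pieces gives an accepting cycle with support $(AP^-\setminus Z)\cup J'$ for some $J'\subseteq J$. By (1), $(Z,J)$ is an implicant, and by Lemma IV.2, $J\models h_Z$. Lemma IV.4 now gives $|Q_Z|\ge\|h_Z\|$.

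Finally, suppose $e=0$. Since $\varphi$ is satisfiable and ignores prefixes, some accepted word begins with $|Q|$ copies of the letter $AP^-$. So some state has a cycle with support $AP^-$. If this state were a station, inserting the cycle into its witness would yield an implicant $(\emptyset,I)$, contrary to $\emptyset\notin\mathcal Z$. It is therefore an additional state. ∎

### C. Consequences

**Example 1 (Independent atoms).** One GR(1) conjunct has $(c,w,t,e)=(m+1,n,m,1)$, so $\mathsf B=m+n$. The schema of [1] can therefore be improved by at most two states. Taking $k$ conjuncts gives
$$\mathsf B(\mathrm{GR}(k))=kn(m+1)^{k-1}+m^k.$$

**Example 2 (Overlapping guarantees).** The schema of [1] allows Boolean formulas as guarantees, and then it can be exponentially larger than necessary. Take no assumptions and the $2^r$ guarantees $\mathbf{GF}(x_1\lor\dots\lor x_r)$ with $x_i\in\{a_i,b_i\}$. None is implied by the others. Their conjunction is equivalent to
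$$\bigvee_{i\le r}(\mathbf{GF}a_i\land\mathbf{GF}b_i).$$
The optimum is exactly $r+1$ states, whereas the Zielonka tree has $2^r$ leaves.

Conditions also serve as acceptance conditions. A *$\varphi$-automaton* over any alphabet outputs a letter of $2^{AP}$ on each transition, and a run is accepting if its output satisfies $\varphi$.

**Corollary IV.5.** *Let $\varphi$ be read-once and $s\ge1$. Every $s$-state $\varphi$-automaton has an equivalent Büchi automaton with $s\,\mathsf B(\varphi)$ states, which is good for stable IMDPs if the given automaton is deterministic. For some deterministic $s$-state $\varphi$-automaton, with missing transitions allowed, every equivalent nondeterministic Büchi automaton needs this many states.*

*Proof.* For the upper bound, feed the output into the automaton of Theorem IV.1. The product of a stable IMDP with a deterministic $\varphi$-automaton is a stable IMDP, where missing transitions lead to a sink labeled $AP^-$. Goodness follows.

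For the lower bound, use the alphabet $\mathbb Z_s\times2^{AP}$ and initial state $0$. State $i$ reads only letters $(i,\sigma)$, outputs $\sigma$, and moves to $i+1$.

In an equivalent Büchi automaton, keep only the states on accepting runs. Each occurs at a unique position modulo $s$, since otherwise splicing two runs would accept a wrongly indexed word.

On the states of residue $i$, put a $\sigma$-transition for each walk reading
$$(i,\sigma)(i+1,\emptyset)\cdots(i+s-1,\emptyset),$$
with the top color of that walk. Let the initial states be those reached on $(0,\emptyset)\cdots(i-1,\emptyset)$. This Büchi automaton recognizes $\varphi$, so each residue has at least $\mathsf B(\varphi)$ states. ∎

In particular, translating an $s$-state Streett automaton with $k$ pairs costs exactly $s(k2^{k-1}+1)$ states in the worst case.

## V. Parity Automata

Lemma IV.3 leaves room for a parity automaton to share states between nested sets $Z$. The following bounds show how much this saves.

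**Theorem V.1.**

1. *$\mathsf P(\mathrm{GR}(1))=\max(m,n)$.*
2. *For fixed $m,n$,*
$$\mathsf P(\mathrm{GR}(k))=\big(1+O(k^{-1/2})\big)\,n(m+1)^k\sqrt{\frac{k}{2\pi m}}.$$
3. *The maximum of $\mathsf P(\varphi)$ over all conditions on $N$ propositions is*
$$\big(1+O(N^{-1/2})\big)\,2^N\sqrt{\frac{N}{2\pi}}.$$

*All three lower bounds hold for arbitrary nondeterministic parity automata.*

*Proof of part 1.* Consider a witness for a prime implicant $(Z,I)$ of a unate condition. Its pieces form a closed walk on its stations. A piece containing the top color therefore lies on a simple cycle of pieces. This cycle is accepting, so (1) and primality force its labels to include all of $I$. Hence the witness has at least $\max(1,|I|)$ distinct stations.

By Lemma IV.3, any prime implicants $(Z_j,I_j)$ with pairwise incomparable sets $Z_j$ give
$$|Q|\ge\sum_j\max(1,|I_j|). \tag{2}$$
For GR(1), write $a_1,\dots,a_m$ and $g_1,\dots,g_n$ for the propositions. The implicants $(\{a_j\},\emptyset)$ give the bound $m$, and $(\emptyset,\{g_1,\dots,g_n\})$ gives the bound $n$.

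For the upper bound, use the states $1,\dots,\max(m,n)$, with state 1 initial, and these transitions:

- color 0: a loop at each $j\le m$ on letters not containing $a_j$;
- color 1: a loop at every state on every letter, and $j\to j+1$ for $j<n$ on letters containing $g_j$;
- color 2: $n\to1$ on letters containing $g_n$;
- color 3: between any two states on every letter.

A cycle with top color 0 avoids some $a_j$. A cycle with top color 2 contains all the $g_j$. So (1) holds. The resolver either jumps to the state of a violated assumption and uses color 0, or cycles through the guarantees. The automaton is patient. ∎

Parts 2 and 3 are proved in Appendix B.

## VI. Conclusion

For read-once fairness conditions, a recursion on the formula gives the smallest Büchi automaton usable on stable IMDPs, and unrestricted nondeterminism saves nothing further. Among Büchi automata, the GR(1) schema of [1] is optimal up to two states for independent atoms. It can be exponentially too large when guarantees overlap.

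Our exact formula requires read-once conditions, and the one-state bound requires unate ones. For arbitrary conditions we have not determined the worst-case Büchi size, or whether GFM automata are always within a polynomial of nondeterministic ones.

## References

[1] S. Bahmani, S. Paul, S. Schewe, S. Soudjani, A. Trivedi, "Automata-theoretic verification of interval Markov decision processes," arXiv:2609.21966, 2026.

[2] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak, "Good-for-MDPs automata for probabilistic analysis and reinforcement learning," TACAS, 2020.

[3] T. A. Henzinger, N. Piterman, "Solving games without determinization," CSL, 2006.

[4] A. Casares, T. Colcombet, N. Fijalkow, K. Lehtinen, "From Muller to parity and Rabin automata: Optimal transformations preserving (history) determinism," TheoretiCS 3, 2024.

[5] S. Schewe, Q. Tang, "On the succinctness of good-for-MDPs automata," arXiv preprint, 2023.

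[6] S. Safra, M. Y. Vardi, "On ω-automata and temporal logic," STOC, 1989.

[7] T. John, S. Jantsch, C. Baier, S. Klüppelholz, "From Emerson-Lei automata to deterministic, limit-deterministic or good-for-MDP automata," Innovations in Systems and Software Engineering 18, 2022.

[8] G. Wegner, "d-Collapsing and nerves of families of convex sets," Archiv der Mathematik 26, 1975.

## Appendix

### A. Proof of Lemma IV.4

The *nerve* of a finite family $(K_p)$ is the simplicial complex consisting of $\emptyset$ and all nonempty index sets $J$ with $\bigcap_{p\in J}K_p\ne\emptyset$. We use reduced homology over $\mathbb Q$ and the following classical fact [8]:

> The nerve of a finite family of convex sets in $\mathbb R^D$ has zero reduced homology in every dimension $i\ge D$.

Let the network have node set $V$. It is nonempty because $h$ is satisfiable. For an edge $f$, put $\varepsilon_f=1$ if $f$ is marked and $\varepsilon_f=0$ otherwise. For each proposition $p$, define
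$$K_p=\Big\{y\in\mathbb R^V:\ \sum_{v}y_v=0,\quad y_v\ge y_u+\varepsilon_f\ \text{ for every edge } f:u\to v\text{ labeled }p\Big\}.$$
These are convex subsets of a space of dimension $|V|-1$.

If the network accepts $J$, summing the inequalities around a marked cycle shows that $\bigcap_{p\in J}K_p=\emptyset$.

If it does not accept $J$, let $y_v$ be the largest number of marked edges on a walk that ends in $v$ and has labels in $J$. This number is finite. The vector $y$ satisfies the inequalities for all $p\in J$, and subtracting its mean puts it in the intersection.

The nerve of $(K_p)$ is therefore
$$\Delta_h=\{J: J\not\models h\}.$$

We claim that $\Delta_h$ has the reduced homology of a sphere of dimension $\|h\|-2$. This is a standard computation with joins, by induction on $h$.

For a single proposition, $\Delta_h=\{\emptyset\}$, the sphere of dimension $-1$.

For $h=h_1\lor h_2$, the complex is the join $\Delta_{h_1}*\Delta_{h_2}$. By the Künneth formula for joins, it has the homology of a sphere of dimension
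$$(\|h_1\|-2)+(\|h_2\|-2)+1=\|h\|-2.$$

For $h=h_1\land h_2$, let $S_i$ be the full simplex on the propositions of $h_i$. Then
$$\Delta_h=(\Delta_{h_1}*S_2)\cup(S_1*\Delta_{h_2}).$$
Both parts are cones, and their intersection is $\Delta_{h_1}*\Delta_{h_2}$. The Mayer–Vietoris sequence shifts the homology of the intersection up by one, to dimension $\|h_1\|+\|h_2\|-2=\|h\|-2$.

This proves the claim. The quoted fact now gives $\|h\|-2<|V|-1$, that is, $|V|\ge\|h\|$. ∎

### B. Proof of Theorem V.1, parts 2 and 3

**One component for a chain.** Call implicants $(Z_1,I_1),\dots,(Z_r,I_r)$ a *chain* if
$$Z_1\supseteq\dots\supseteq Z_r\qquad\text{and}\qquad I_1\subseteq\dots\subseteq I_r.$$
Enumerate $I_r$ as $p_1,\dots,p_\ell$ so that every $I_i$ is an initial segment. Use the states $1,\dots,\max(1,\ell)$. For each $i$ and each letter $\sigma$ disjoint from $Z_i$, add:

- a loop of color $2i-1$ at every state;
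- a transition $j\to j+1$ of color $2i-1$, if $j<|I_i|$ and $p_j\in\sigma$;
- a transition $|I_i|\to1$ of color $2i$, if $I_i\ne\emptyset$ and $p_{|I_i|}\in\sigma$;
- a loop of color $2i$ at state 1, if $I_i=\emptyset$.

A cycle with top color $2i$ uses only transitions of index at most $i$, so it avoids $Z_i$. If $I_i\ne\emptyset$, it must climb from state 1 to state $|I_i|$ and take the transition of color $2i$, so it sees all of $I_i$. Thus (1) holds. The transitions of index $i$ provide a resolver from state 1 for every set covered by $(Z_i,I_i)$.

Now take chains that together cover all $A\models\varphi$. Form the disjoint union of their components, and connect all ordered pairs of states on all letters with a new largest odd color. With any state as initial state, the result is patient. Hence
$$\mathsf P(\varphi)\le\sum_{\text{chains}}\max(1,|I_{\mathrm{last}}|). \tag{3}$$

**Part 2.** A prime implicant of GR($k$) takes all guarantees of some $j$ conjuncts and one assumption from each of the others. Call $j$ its *level*. Level $j$ has
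$$\lambda_j=\binom kj m^{k-j}$$
members. Each has $|I|=jn$, and their sets $Z$ are pairwise incomparable.

The sequence $(\lambda_j)$ is unimodal. Let $\mu$ be a mode, which is positive for large $k$. Inequality (2) gives the lower bound $n\mu\lambda_\mu$.

Between consecutive levels, the chain order defines a biregular bipartite graph. By Hall's theorem it has a matching that covers the smaller level. The union of these matchings partitions the prime implicants into $\lambda_\mu$ chains, each meeting level $\mu$. For $j>\mu$, exactly $\lambda_j$ chains reach level $j$. By (3),
$$n\mu\lambda_\mu\le\mathsf P(\mathrm{GR}(k))\le n\mu\lambda_\mu+n\sum_{j>\mu}\lambda_j\le n\mu\lambda_\mu+n(m+1)^k.$$
Since $\mu=k/(m+1)+O(1)$, Stirling's formula gives
$$\mu\lambda_\mu=\big(1+O(1/k)\big)(m+1)^k\sqrt{\frac{k}{2\pi m}}.$$
This proves part 2.

**Part 3.** Let $\mu=\lceil N/2\rceil$. Apply the same matching argument to all pairs $(AP\setminus A,A)$, with level $|A|$. Then discard the pairs with $A\not\models\varphi$ and any empty chains. The remaining pairs are implicants, and they cover all satisfying sets. By (3),
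$$\mathsf P(\varphi)\le\mu\binom N\mu+2^N.$$

For the lower bound, let $\varphi$ say that exactly $\mu$ propositions recur. For each $A$ of size $\mu$, take an accepting run on the word that cycles through the singleton letters of $A$. It yields an accepting cycle. Within this cycle, take a simple cycle through a transition of top color. By (1) its support is all of $A$, so it has at least $\mu$ states.

Simple cycles obtained from distinct sets $A$ are disjoint. Otherwise their union would be an accepting cycle with more than $\mu$ propositions in its support. The automaton therefore has at least
$$\mu\binom N\mu=\big(1+O(1/N)\big)\,2^N\sqrt{\frac{N}{2\pi}}$$
states. ∎
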